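\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf 1^{\!\top}}
\newcommand{\Vcpt}{V_{\mathrm{cpt}}}
\newcommand{\Vcvx}{V_{\mathrm{cvx}}}
\newcommand{\Vsa}{V_{\mathrm{sa}}}
\newcommand{\Vpoly}{V_{\mathrm{poly}}}

\title[Polytopic forecast sets and acyclic networks]{Polytopes are optimal
among convex state forecast sets exactly on acyclic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the decentralized design of Darivianakis, Georghiou and Lygeros, each agent
of a linear network announces a set containing its future states, and its
successors treat that set as a disturbance. For computation, the sets are given
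a simple convex shape. We ask whether ever richer shapes recover the best cost
that convex sets allow, and show that the coupling graph decides the answer. On
acyclic networks, polytopes with a bounded number of vertices are optimal, and
the optimal cost is a computable algebraic number. On every graph with a cycle
there is an instance whose optimal cost is $0$ over convex sets, $1/16$ over
convex semialgebraic sets, and $1$ over polytopes. On such graphs no algorithm
can distinguish optimal cost $0$ from optimal cost at least $1$. Two agents and
six stages suffice. Comparing the optimal cost with a threshold remains
undecidable for strictly feasible instances of fixed dimension. If non-convex
sets are allowed, the optimal cost is computable exactly on the graphs in which
no agent has both an incoming and an outgoing arc.
\end{abstract}

\maketitle

\section{Introduction}

Buildings that share an energy hub, or firms in a supply chain, can coordinate
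without disclosing their models by exchanging bounds on their future behavior.
Darivianakis, Georghiou and Lygeros \cite{DGL} turned this into a
finite-horizon optimization problem. Each agent chooses a feedback policy and a
\emph{state forecast set}, and it must stay in that set whatever its neighbors
do within theirs. The problem is first posed over compact sets. It is then
restricted to convex sets, and finally to scaled and translated copies of a
prescribed shape.

The experiments in \cite{DGL} show that the prescribed shape can strongly affect
the cost. Related designs based on assume-guarantee contracts also fix a
parametric family of sets \cite{LinBitar,Ghasemi}. One would expect this loss to
vanish as the family is enriched, since polytopes approximate every compact
convex set. Little is known about the problem with free shapes, however. Its
version with affine policies is stated to be NP-hard in \cite[Theorem~4]{DGL}.
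The later paper \cite[Proposition~1]{DGSL} shows that arbitrary forecast sets
attain the cost of partially nested policies on acyclic graphs of depth one.

The classical lower bounds for decentralized decisions over a finite horizon
concern finite models, and give NP-hardness or NEXP-hardness \cite{PT,Bernstein}.
Undecidability typically comes from an unbounded number of steps, as in
probabilistic planning \cite{MHC}, decentralized decision making for
finite-state systems \cite{Yin}, stability of linear model predictive control
\cite{Lofberg} and the existence of polyhedral invariants \cite{Monniaux}. In
two-stage robust optimization it can come from unbounded integer variables
\cite{Poss}. The forecast set problem has neither feature. Its horizon is
finite, its variables are continuous, and its centralized counterpart can be
solved by quantifier elimination.

In this paper we determine the graphs on which polytopes recover the optimal
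cost over convex forecast sets, with no restriction on the form of the policies.
They are exactly the acyclic graphs, which are also exactly the graphs on which
that cost can be computed or approximated. On a cycle, no hierarchy of
polyhedral, second-order cone or semidefinite representable sets converges to
the optimum in general. The reason is that an agent on a cycle receives a
delayed copy of its own forecast and must treat it as independent of its own
disturbance. This lets a few stages impose a functional inequality on the
boundary of the set. We also give the corresponding classification for
non-convex sets.

Two ideas are adapted from earlier work. The positive result interpolates
between finitely many scenarios. This is standard for stagewise independent
uncertainty \cite{SM}, and polyhedral subdivisions serve a similar purpose in
multistage stochastic programming \cite{FGL}. We use a version for coupled
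stages, based on Fourier--Motzkin elimination. The negative results force a
decision to be consistent across two scenarios that an agent cannot tell apart,
as in \cite{PT,Bernstein}.

Section~\ref{sec:form} gives the model and the main theorem.
Sections~\ref{sec:acyclic} and~\ref{sec:cyclic} treat convex sets on acyclic and
cyclic networks, Section~\ref{sec:compact} treats non-convex sets, and
Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\medskip
\noindent\textbf{Notation:} Trajectories are set in boldface, and $\bs x^t$ is
the history of $\bs x$ up to stage $t$. We write $|\cdot|$ for the $1$-norm,
$\mathbf 1$ for the all-ones vector, $e_1$ for the first unit vector, and
$[\cdot]_+$ for the componentwise positive part. Polytopes need not be
full-dimensional.

\section{Problem formulation}\label{sec:form}

\subsection{Dynamics, constraints and costs}

Let $G$ be a directed graph without loops on $M$ agents. The neighbors
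$\mc N_i$ of agent $i$ are the agents with an arc to $i$. Starting from a given
$x_{i,1}$, agent $i$ plans with the dynamics
\begin{equation}\label{eq:dyn}
x_{i,t+1}=A_{i,t}x_{i,t}+B_{i,t}\zeta_{\mc N_i,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t},
\qquad t=1,\dots,T,
\end{equation}
where $\zeta_{\mc N_i,t}$ is its belief about the states of its neighbors. The
disturbance trajectory $\bs\xi_i$ lies in a nonempty polytope $\Xi_i$, and
$(\bs x_i,\bs u_i)$ must lie in a polyhedron $\mc O_i$. Both sets may couple
different stages. The cost of the agent is
\[
J_i(\bs x_i,\bs u_i)=\sum_{t=1}^T\big(\|Q_ix_{i,t}\|_p+\|R_iu_{i,t}\|_p\big),
\qquad p\in\{1,2,\infty\}.
\]

We assume that each $E_{i,t}$ has full column rank. In \cite{DGL} this is
assumed of all four matrices in \eqref{eq:dyn}. We drop it for the other three
in order to cover all graphs: by a dimension count, the matrices $B_{i,t}$
cannot all have full column rank if an agent on a cycle has a second neighbor.
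Our constructions on cycles and paths use only identity matrices in
\eqref{eq:dyn}, so they satisfy the assumptions of \cite{DGL}.

\subsection{Designing policies with state forecast sets}

A \emph{design} assigns to each agent a nonempty compact set $\mc X_i$ of state
trajectories and a policy
$u_{i,t}=\Psi_{i,t}(\bs\xi_i^{t-1},\bs\zeta_{\mc N_i}^t)$, where the
$\Psi_{i,t}$ are arbitrary functions. The resulting pair $(\bs x_i,\bs u_i)$ is
the \emph{response} of agent $i$ to $(\bs\xi_i,\bs\zeta_{\mc N_i})$. With
$\Omega_i=\Xi_i\times\prod_{j\in\mc N_i}\mc X_j$, the problem of \cite{DGL} is
\begin{equation}\label{eq:L}\tag{L}
\begin{array}{rl}
\text{minimize}&\displaystyle\sum_{i}\ \sup_{\Omega_i}J_i(\bs x_i,\bs u_i)\\[2mm]
\text{subject to}&(\bs x_i,\bs u_i)\in\mc O_i,\quad\bs x_i\in\mc X_i
\qquad\forall(\bs\xi_i,\bs\zeta_{\mc N_i})\in\Omega_i,\ \forall i.
\end{array}
\end{equation}
We write
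\[
\Vcpt\le\Vcvx\le\Vsa\le\Vpoly
\]
for its infimum when the $\mc X_i$ are, respectively, arbitrary compact sets,
convex sets, convex semialgebraic sets and polytopes. No bound is placed on the
complexity of the sets. The third class contains every compact set with a
linear, second-order cone or semidefinite representation.

We call a value $V$ \emph{computable on $G$} if some algorithm returns it, as a
real algebraic number or $+\infty$, for every instance on $G$ with rational
data. We call it \emph{inapproximable on $G$} if no algorithm distinguishes the
rational instances with $V=0$ from those with $1\le V<\infty$. As costs can be
rescaled, this rules out every fixed additive or multiplicative guarantee.

\begin{theorem}\label{thm:main}
Fix a graph $G$.
\begin{enumerate}
\item[(a)] If $G$ is acyclic, then $\Vcvx=\Vpoly$ for every instance, and
$\Vcvx$ is computable on $G$. Otherwise some instance on $G$ has
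$\Vcvx<\Vsa<\Vpoly$, and $\Vcvx$ is inapproximable on $G$.
\item[(b)] If no agent has both an incoming and an outgoing arc, then $\Vcpt$ is
computable on $G$. Otherwise $\Vcpt$ is inapproximable on $G$.
\end{enumerate}
\end{theorem}

\section{Designing convex forecast sets on acyclic networks}\label{sec:acyclic}

Suppose that an agent faces a polytope of trajectories. It cannot simply
interpolate its decisions between the vertices, because the interpolation
weights depend on stages it has not yet observed. A larger finite set of
scenarios removes this difficulty.

\begin{lemma}\label{lem:scen}
Let $\Omega\subset\R^n$ be a nonempty polytope given by $m$ inequalities. There
are a set $\widehat\Omega\subseteq\Omega$ of at most $(m+2n)^{2^n}$ points and,
for each $\omega\in\Omega$, a random vector $\hat\omega$ with values in
$\widehat\Omega$, such that
\begin{enumerate}
\item[(i)] $\E\hat\omega=\omega$;
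\item[(ii)] for each $k$, the law of $(\hat\omega_1,\dots,\hat\omega_k)$ depends
only on $(\omega_1,\dots,\omega_k)$;
\item[(iii)] the law of $\hat\omega$ is continuous in $\omega$.
\end{enumerate}
For rational inequalities, $\widehat\Omega$ is rational and can be computed.
\end{lemma}

An agent that averages its decisions over these scenarios has a causal,
deterministic policy whose responses lie in a polytope. Its successors can then
do the same. To state the result, let $n$ bound the ambient dimensions of the
sets $\Omega_i$, let $\nu_0$ bound the numbers of vertices of the sets $\Xi_i$,
and put $\nu_{k+1}=(\nu_k^{Mn}+4n)^{2^n}$.

\begin{theorem}\label{thm:acyclic}
Let $G$ be acyclic. For every feasible design with convex sets $\mc X_i$ there
is a feasible design with polytopes $\mc X_i'\subseteq\mc X_i$ in which no agent
has a larger worst-case cost. If the longest path ending at $i$ has $k$ arcs,
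then $\mc X_i'$ has at most $\nu_{k+1}$ vertices. Consequently $\Vcvx=\Vpoly$,
and this value is computable on $G$.
\end{theorem}

The vertex bound is far too large for practical use. What matters here is that
it does not depend on the system matrices, the constraints or a required
accuracy.

\section{Designing convex forecast sets on networks with cycles}\label{sec:cyclic}

\subsection{A network that tests its own forecast}\label{sec:gadget}

Let $\Lambda=\{\lambda\in\R^d_+:|\lambda|\le1\}$. The construction takes the
following rational data: matrices $P_1,\dots,P_K$ with
$P_k\Lambda\subseteq2\Lambda$, positive numbers $\gamma_1,\dots,\gamma_K,L$, and
affine functions $s,g$ with $-1\le s\le0$ on $\Lambda$. A function
$f:\Lambda\to\R$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
s\le f\le0,\qquad f(P_k\lambda)\ge\gamma_kf(\lambda)\quad
\text{whenever }\lambda,\,P_k\lambda\in\Lambda .
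\end{equation}
Its cost is $c(f)=\sup_\Lambda[f+g]_+$. An admissible function is \emph{regular}
if it extends to a concave function on $4\Lambda$ that is $L$-Lipschitz in the
$1$-norm and satisfies $f(P_kw)\ge\gamma_kf(w)$ for all $w\in2\Lambda$ and all
$k$. The zero function is always regular.

Consider the cycle $1\to2\to\dots\to\ell\to1$ with $\ell\ge2$, and put
$\tau=\ell+1$ and $T=\tau+3$. States, inputs and disturbances lie in
$\R^{d+K+2}$ and are split into blocks of sizes $d,1,K,1$. The dynamics are
\begin{equation}\label{eq:id}
x_{i,1}=0,\qquad x_{i,t+1}=x_{i,t}+\zeta_{i-1,t}+u_{i,t}+\xi_{i,t},
\end{equation}
where index $0$ stands for $\ell$. The \emph{inflow}
\[
y_{i,t}:=x_{i,t+1}-x_{i,t}-u_{i,t}=\zeta_{i-1,t}+\xi_{i,t}
\]
is linear in $(\bs x_i,\bs u_i)$, so it may appear in $\mc O_i$. At a stage
without disturbance, an agent can set its next state to any function of its
observations.

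\smallskip
\emph{Disturbances.} We take $\Xi_i=\{0\}$ for $i\ne1$. The trajectories in
$\Xi_1$ vanish except for
\[
\xi_{1,1}=(\lambda,0,0,0),\qquad\xi_{1,\tau}=(w,b,\eta,\eta'),\qquad
\xi_{1,\tau+1}=(w,b,r,0),
\]
where the parameters range over the polytope
\[
\lambda\in\Lambda,\quad w\in2\Lambda,\quad b\in[-2,2],\quad
(\eta,\eta')\in[-1,1]^{K+1},\quad|P_kw-\lambda|\le r_k\le5\ \ \forall k.
\]
The value $r_k=5$ is always allowed.

\smallskip
\emph{Gates.} Every agent $i\ne2$ is a gate. Its constraints are
$x_{i,t+1}=y_{i,t}$ at its open stages and $x_{i,t+1}=0$ at all other stages.
Agent $1$ is open at $t\in\{1,\tau,\tau+1\}$, and agent $i\ge3$ is open at
$t=i$. These constraints are met by $u_{i,t}=-x_{i,t}$ at open stages and by
$u_{i,t}=-x_{i,t}-\zeta_{i-1,t}$ otherwise.

\smallskip
\emph{Agent $2$.} In the constraints of this agent, $\lambda$ denotes the first
block of $y_{2,2}$, $(w,b,r)$ the first three blocks of $y_{2,\tau+2}$, and
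$(\lambda',a')$ the first two blocks of $y_{2,\tau+1}-y_{2,\tau+2}$. Its states
must vanish except for
\begin{equation}\label{eq:shape}
x_{2,3}=(\lambda,a,0,0),\qquad x_{2,\tau+2}=(0,v,0,0),\qquad
x_{2,\tau+3}=(0,0,0,z).
\end{equation}
The scalars $a,v,z$ must satisfy $s(\lambda)\le a\le0$ and
\begin{align}
v&\ge a'-L\one w,\label{eq:c1}\\
\gamma_k\,(v-L\one\lambda')&\le a+Lr_k,\qquad k=1,\dots,K,\label{eq:c2}\\
z&\ge a'+g(\lambda').\label{eq:c3}
\end{align}
The matrix $Q_2$ selects the last coordinate and all other cost matrices vanish.
The only cost is therefore $|z|$.

\smallskip
In words, agent $2$ is shown $\lambda$ and answers with a number $a$. The pair
travels around the cycle and reaches agent $1$ as a belief $(\lambda',a')$. In
the physical system $\lambda'=\lambda$, but Problem~\eqref{eq:L} lets the two
vary independently. Agent $2$ then sees $(\lambda',a')$ through noise, and must
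choose $v$ before the noise is revealed. This choice ties together its answers
at different points of $\Lambda$.

\begin{proposition}\label{prop:sound}
Every feasible design for this network yields an admissible $f$ such that $c(f)$
is at most the cost of the design. If $\mc X_\ell$ is semialgebraic, so is $f$.
If $\mc X_\ell$ is a polytope, then $f$ is piecewise affine with finitely many
pieces.
\end{proposition}

\begin{proposition}\label{prop:complete}
Every regular $f$ yields a feasible design with convex sets and cost $c(f)$. The
sets are semialgebraic if $f$ is, and they are polytopes if $f$ is piecewise
affine with finitely many pieces.
\end{proposition}

\subsection{Example: an optimal forecast with infinitely many corners}

Take $d=1$, $K=2$ and
\begin{equation}\label{eq:ex}
(P_1,\gamma_1)=(\tfrac12,\tfrac14),\quad(P_2,\gamma_2)=(2,4),\quad
s\equiv-1,\quad g(\lambda)=\tfrac12(3\lambda-1),\quad L=8.
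\end{equation}
Each agent has five states. Admissibility now means that $-1\le f\le0$ and
$f(\lambda/2)=f(\lambda)/4$ on $[0,1]$. The only semialgebraic solutions are
parabolas. The broken line through the points $(2^{-j},-4^{-j})$, $j\ge0$, is
also a solution, and it costs less.

\begin{theorem}\label{thm:gap}
For every $\ell\ge2$, the network with data \eqref{eq:ex} has
\[
\Vcvx=0,\qquad\Vsa=\tfrac1{16},\qquad\Vpoly=1,
\]
and all three values are attained.
\end{theorem}

Adding the constraint $z\le0$ gives an instance that is feasible with convex
forecast sets and infeasible with semialgebraic ones. Exponential and power
cones do not help. The proof of the bound $1/16$ uses only that the level sets
of $f(\lambda)/\lambda^2$ are finite unions of points and intervals. By Wilkie's
theorem \cite{Wilkie}, this holds for every subset of $\R$ definable from
polynomials and the exponential function.

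\subsection{Undecidability of the optimal cost}

A probabilistic automaton is given by rational column-stochastic matrices
$P_1,\dots,P_K$ of order $d$ and a vector $\phi\in\{0,1\}^d$. Its value is
$\mathrm{val}=\sup_\Pi\phi^\top\Pi e_1$, where $\Pi$ ranges over all finite
products of the $P_k$, including the identity. We use two known facts.
\begin{enumerate}
\item[(F1)] No algorithm distinguishes $\mathrm{val}\le1/3$ from
$\mathrm{val}\ge2/3$ (Condon and Lipton \cite{CL}; see \cite{MHC} and
\cite[Theorem~7]{Rote}).
\item[(F2)] For $d=9$ and $K=5$, it is undecidable whether $\mathrm{val}\le1/9$
(Claus's reduction with Neary's bound; see \cite[Theorem~5]{Rote}).
\end{enumerate}
Given an automaton and a rational threshold $\theta$, we complete the data by
\begin{equation}\label{eq:pfa}
\gamma_k=L=1,\qquad s(\lambda)=\lambda_1-1,\qquad g(\lambda)=\phi^\top\lambda-\theta.
\end{equation}

\begin{theorem}\label{thm:und}
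For every $\ell\ge2$, the network with data \eqref{eq:pfa} has
$\Vcpt=\Vcvx=[\mathrm{val}-\theta]_+$. Hence both values are inapproximable on
the cycle of length $\ell$, even with the horizon fixed at $\ell+4$.
\end{theorem}

These instances have equality constraints. This matters, because slack lets an
agent pass on information through very small changes of its state. The next
result shows that undecidability does not depend on the absence of slack. We
call an instance \emph{strictly feasible} if some feasible design with polytopes
satisfies every inequality of every $\mc O_i$ with margin at least $1$.

\begin{theorem}\label{thm:strict}
Fix $\ell\ge2$ and let $V$ be any of $\Vcpt,\Vcvx,\Vsa,\Vpoly$. It is
undecidable whether $V\le1$, even for strictly feasible instances on the cycle
of length $\ell$ with dynamics \eqref{eq:id}, horizon $\ell+4$ and $16$ states
per agent.
\end{theorem}

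\section{Designing non-convex forecast sets}\label{sec:compact}

In Proposition~\ref{prop:complete} the forecast contains the whole region under
the graph of $f$. A non-convex forecast can be the graph itself, so its values
can be tested from both sides. A cycle is then no longer needed.

\begin{theorem}\label{thm:compact}
If no agent of $G$ has both an incoming and an outgoing arc, then $\Vcpt$ is
computable on $G$. On the directed path with three agents, $\Vcpt$ is
inapproximable, even with identity system matrices and horizon $6$.
\end{theorem}

The computable graphs are thus precisely the depth-one graphs of
\cite[Proposition~1]{DGSL}. On every deeper acyclic graph, requiring the sets to
be convex turns an inapproximable problem into a computable one.

\section{Conclusions}\label{sec:concl}

On acyclic networks, sufficiently rich polytopes lose nothing against arbitrary
convex forecast sets. On networks with a cycle, a positive loss can persist over
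all semialgebraic sets, and the optimal cost cannot be computed. These are
worst-case statements, and they do not contradict the good performance of simple
shapes reported in \cite{DGL,DGSL}. We have not determined the true number of
vertices needed on acyclic graphs. Nor have we settled whether strict
feasibility makes the optimal cost approximable, as Theorem~\ref{thm:strict}
excludes only exact comparison with a threshold.

\appendix
\section{Proofs of Propositions and Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The positive statements are contained in Theorems~\ref{thm:acyclic}
and~\ref{thm:compact}. For the negative ones, we extend an instance from a
subgraph to $G$. Give the additional arcs zero coupling matrices, and give the
additional agents no constraints or costs. None of the four values changes.
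Indeed, a design on the subgraph extends by ignoring the additional beliefs.
Conversely, a design on $G$ restricts to the subgraph by fixing each additional
belief at one point of its set, which is allowed because $\Omega_i$ is a
product.

Part (a) now follows from Theorems~\ref{thm:gap} and~\ref{thm:und}. If some
agent has both an incoming and an outgoing arc, then $G$ contains a cycle of
length two or a path with three agents. Part (b) then follows from
Theorems~\ref{thm:und} and~\ref{thm:compact}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:scen}]
Write $\omega^k=(\omega_1,\dots,\omega_k)$ and choose an integer $\beta$ with
$\Omega\subset(-\beta,\beta)^n$. Let $\mc H_n$ consist of the $m$ affine
functions whose nonnegativity defines $\Omega$ and the $2n$ functions
$\beta\pm\omega_k$. For $k=n,\dots,1$, each member of $\mc H_k$ that depends on
$\omega_k$ is a nonzero multiple of $\omega_k-\rho(\omega^{k-1})$ for an affine
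function $\rho$. Let $\mc R_k$ be the set of these \emph{roots} $\rho$. It
contains the constants $\pm\beta$. Let $\mc H_{k-1}$ consist of the other
members of $\mc H_k$ and all differences of two roots in $\mc R_k$. Define
\[
\widehat\Omega=\{\omega\in\Omega:\text{ for each }k,\
\omega_k=\rho(\omega^{k-1})\text{ for some }\rho\in\mc R_k\}.
\]
Since $\#\mc H_{k-1}\le(\#\mc H_k)^2$, we have
$\#\widehat\Omega\le\prod_k\#\mc R_k\le(m+2n)^{2^n}$. The construction is
effective for rational data.

Fix $\omega\in\Omega$. Let $\rho_k^-\in\mc R_k$ have the largest value at
$\omega^{k-1}$ that is at most $\omega_k$, and let $\rho_k^+$ have the smallest
value that is at least $\omega_k$. Choose $q_k\in[0,1]$ with
\[
\omega_k=(1-q_k)\rho_k^-(\omega^{k-1})+q_k\rho_k^+(\omega^{k-1}),
\]
breaking all ties by a fixed rule. Using independent coins, set
$\hat\omega_k=\rho_k^+(\hat\omega^{k-1})$ with probability $q_k$ and
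$\hat\omega_k=\rho_k^-(\hat\omega^{k-1})$ otherwise. Property (ii) is immediate.
Property (i) follows by induction on $k$, since the roots are affine.

We claim that, for all $h\in\mc H_k$,
\begin{equation}\label{eq:sign}
h(\omega^k)\ge0\ \Rightarrow\ h(\hat\omega^k)\ge0,\qquad
h(\omega^k)\le0\ \Rightarrow\ h(\hat\omega^k)\le0 .
\end{equation}
For $k=0$ the functions are constant. For the induction step it suffices to
treat $h=\omega_k-\rho$ with $\rho\in\mc R_k$. If
$\omega_k\ge\rho(\omega^{k-1})$, then both functions
$\rho_k^\pm-\rho\in\mc H_{k-1}$ are nonnegative at $\omega^{k-1}$. They are
therefore nonnegative at $\hat\omega^{k-1}$, which gives
$\hat\omega_k\ge\rho(\hat\omega^{k-1})$. The other sign is symmetric. The case
$k=n$ shows that $\hat\omega\in\Omega$, and hence $\hat\omega\in\widehat\Omega$.

For (iii), take a sequence in $\Omega$ converging to $\omega$, and assume
inductively that the laws of the first $k-1$ coordinates converge to that of
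$\hat\omega^{k-1}$. Every subsequence has a further subsequence along which the
roots selected at step $k$ are fixed, say $\sigma^\pm$, and the weights converge
to some $q$. At $\omega^{k-1}$ we have $\omega_k=(1-q)\sigma^-+q\sigma^+$, and
no root has a value strictly between those of $\sigma^-$ and $\sigma^+$. So the
random roots defined by $(\sigma^\pm,q)$ and by $(\rho_k^\pm,q_k)$ have
identically distributed values at $\omega^{k-1}$. By \eqref{eq:sign}, roots that
agree at $\omega^{k-1}$ also agree at $\hat\omega^{k-1}$. The limit law of the
first $k$ coordinates is therefore that of $\hat\omega^k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:acyclic}]
Process the agents in topological order. Suppose that polytopes
$\mc X_j'\subseteq\mc X_j$ have been found for all $j\in\mc N_i$. Apply
Lemma~\ref{lem:scen} to
$\Omega=\Xi_i\times\prod_{j\in\mc N_i}\mc X_j'\subseteq\Omega_i$, with the
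coordinates ordered as
\[
\zeta_{\mc N_i,1},\ \xi_{i,1},\ \zeta_{\mc N_i,2},\ \dots,\ \xi_{i,T},\
\zeta_{\mc N_i,T+1}.
\]
Let $(\bs x_i(\omega),\bs u_i(\omega))$ be the original response, and define
\[
\bs u_i'(\omega)=\E\,\bs u_i(\hat\omega),\qquad
\mc X_i'=\operatorname{conv}\bs x_i(\widehat\Omega).
\]
By (ii), $u_{i,t}'$ depends only on $(\bs\xi_i^{t-1},\bs\zeta_{\mc N_i}^t)$. The
state trajectory is affine in $(\bs u_i,\omega)$, so by (i) the new one is
$\E\,\bs x_i(\hat\omega)\in\mc X_i'$. Each new response is a convex combination
of old responses. Hence it lies in $\mc O_i$, and its cost is at most the old
worst-case cost. Convexity of $\mc X_i$ gives $\mc X_i'\subseteq\mc X_i$.

The polytope $\Omega$ has at most $M$ factors, each with at most $\nu_k$
vertices. It thus has at most $\nu_k^M$ vertices and at most $\nu_k^{Mn}$
facets, and $2n$ more inequalities describe its affine hull. The lemma gives the
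bound $\nu_{k+1}$.

For computability, write each $\mc X_i$ as the convex hull of $\nu_M$ unknown
points. Agent $i$ has a feasible policy of worst-case cost at most $c_i$ if and
only if
\begin{multline*}
\forall\zeta_{\mc N_i,1}\ \exists u_{i,1}\ \forall(\xi_{i,1},\zeta_{\mc N_i,2})\
\cdots\ \exists u_{i,T}\ \forall(\xi_{i,T},\zeta_{\mc N_i,T+1}):\\
(\bs\xi_i,\bs\zeta_{\mc N_i})\in\Omega_i\ \Rightarrow\
\big[(\bs x_i,\bs u_i)\in\mc O_i,\ \bs x_i\in\mc X_i,\ J_i\le c_i\big].
\end{multline*}
This is a first-order formula over the reals. Quantifier elimination \cite{BPR}
therefore computes the set of achievable bounds $\sum_ic_i$ as a semialgebraic
subset of $\R$ defined over $\mathbb Q$. Its infimum is $\Vcvx$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:sound}]
Intersect each $\mc X_i$ with the polyhedron of trajectories $\bs x$ such that
$x_1=0$ and $(\bs x,\bs u)\in\mc O_i$ for some $\bs u$. The intersection
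contains all state responses. So the design remains feasible, its cost does not
increase, and polytopes and semialgebraic sets keep their type. Every
$\bs\zeta\in\mc X_\ell$ now has $\zeta_1=\zeta_{\tau+1}=0$.

For each $\lambda\in\Lambda$, the set $\mc X_1$ contains a response of agent $1$
whose first two states are $0$ and $(\lambda,0,0,0)$. Let
$\alpha(\lambda)\in[s(\lambda),0]$ be the value of $a$ that agent $2$ chooses
after this history. Passing its response through the gates $3,\dots,\ell$ gives
a $\bs\zeta\in\mc X_\ell$ with $\zeta_\tau=(\lambda,\alpha(\lambda),0,0)$.
Therefore
\begin{equation}\label{eq:f}
f(\lambda)=\max\{a\in[-1,0]:\ \zeta_\tau=(\lambda,a,0,0)
\text{ for some }\bs\zeta\in\mc X_\ell\}
\end{equation}
is well defined, and
\begin{equation}\label{eq:alpha}
s\le\alpha\le f\le0.
\end{equation}
The claims about semialgebraic sets and polytopes follow from \eqref{eq:f}. Let
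$\bs\zeta[\lambda]$ be a trajectory attaining the maximum.

Let $\mu\in\Lambda$ and $\lambda=P_k\mu\in\Lambda$. Consider two scenarios for
agent $1$, both with $\xi_{1,1}=(\lambda,0,0,0)$ and $(\eta,\eta')=0$:
\[
\begin{array}{lllll}
\text{I:}&\text{belief }\bs\zeta[\mu],&w=0,&b=0,&r_j=5\text{ for all }j;\\
\text{II:}&\text{belief }\bs\zeta[0],&w=\mu,&b=f(\mu)-f(0),&
r_k=0,\ r_j=5\text{ for }j\ne k.
\end{array}
\]
Both disturbances lie in $\Xi_1$, so both state responses lie in $\mc X_1$. In
both, $x_{1,2}=(\lambda,0,0,0)$, $x_{1,\tau+1}=(\mu,f(\mu),0,0)$, and the states
in between vanish. Agent $2$ thus chooses the same $a=\alpha(\lambda)$ and the
same $v$ against them.

In scenario I it reads $(\lambda',a')=(\mu,f(\mu))$ and $w=0$, so \eqref{eq:c1}
gives $v\ge f(\mu)$. In scenario II it reads $\lambda'=0$ and $r_k=0$, so
\eqref{eq:c2} gives $\gamma_kv\le\alpha(\lambda)$. Hence
\begin{equation}\label{eq:step}
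\gamma_kf(\mu)\le\alpha(P_k\mu).
\end{equation}
Together with \eqref{eq:alpha}, this shows that $f$ is admissible. Finally,
scenario I is available for all $\mu,\lambda\in\Lambda$, and there
\eqref{eq:c3} gives $z\ge f(\mu)+g(\mu)$. The design therefore costs at least
$c(f)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:complete}]
Let $H=\{(\lambda,a,0,0):\lambda\in\Lambda,\ -1\le a\le f(\lambda)\}$, a compact
convex set. For $i\ge3$, let $\mc X_i$ consist of the trajectories that lie in
$H$ at stage $i+1$ and vanish elsewhere. Let $\mc X_2$ consist of the
trajectories of the form \eqref{eq:shape} with $x_{2,3}\in H$, $v$ in the
interval $f(3\Lambda)$, and $z=c(f)$. Let $\mc X_1$ be the set of state
responses of gate $1$, which is a linear image of $\Xi_1\times\mc X_\ell$. These
sets are compact, convex and of the asserted type. Every gate meets its
constraints and stays in its set.

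Agent $2$ chooses
\[
a=f(\lambda),\qquad v=f(\lambda'+w),\qquad z=c(f).
\]
This is causal, because $\lambda'+w$ is the first block of $\zeta_{1,\tau+1}$.
Along every trajectory in $\mc X_1$ we have $\lambda,\lambda'\in\Lambda$,
$w\in2\Lambda$, $a'\le f(\lambda')$ and $r_k\ge|P_kw-\lambda|$. So the state
response lies in $\mc X_2$, and $s(\lambda)\le a\le0$. Regularity gives
\begin{gather*}
v\ge f(\lambda')-L|w|\ge a'-L\one w,\\
\gamma_k(v-L\one\lambda')\le\gamma_kf(w)\le f(P_kw)
\le f(\lambda)+L|P_kw-\lambda|\le a+Lr_k.
\end{gather*}
These are \eqref{eq:c1} and \eqref{eq:c2}. Constraint \eqref{eq:c3} holds since
$a'+g(\lambda')\le f(\lambda')+g(\lambda')\le c(f)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:gap}]
On $[0,4]$, consider
\[
f_1(\lambda)=\inf_{j\in\mathbb Z}\big(2\cdot4^j-3\cdot2^j\lambda\big),\qquad
f_2(\lambda)=-\lambda^2,\qquad f_3(\lambda)=0.
\]
The $j$-th line is the chord of $-\lambda^2$ between $2^j$ and $2^{j+1}$, so
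$f_1$ interpolates $-\lambda^2$ at $0$ and at the powers of two. All three
functions are concave and $8$-Lipschitz, satisfy $f(\lambda/2)=f(\lambda)/4$,
and map $[0,1]$ into $[-1,0]$. Thus they are regular. The line with $j=-1$ is
$-g$, so $c(f_1)=0$. Also $c(f_2)=1/16$, attained at $\lambda=3/4$, and
$c(f_3)=1$. Proposition~\ref{prop:complete} gives designs of the three types
with these costs.

Conversely, let $f$ be admissible and semialgebraic. The two inequalities in
\eqref{eq:adm} give $f(\lambda/2)=f(\lambda)/4$ on $[0,1]$. The semialgebraic
function $\psi(\lambda)=f(\lambda)/\lambda^2$ on $(0,1]$ therefore satisfies
$\psi(\lambda/2)=\psi(\lambda)$. Its level set $\{\psi=\psi(1)\}$ is a finite
union of points and intervals and contains every $2^{-j}$, $j\ge0$. So it
contains an interval $(0,\delta)$, and invariance under halving makes $\psi$
constant. Hence $f(\lambda)=-\kappa\lambda^2$ with $\kappa=-f(1)\in[0,1]$, and
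\[
c(f)\ge f(\tfrac34)+g(\tfrac34)\ge-\tfrac9{16}+\tfrac58=\tfrac1{16}.
\]
If $f$ is piecewise affine with finitely many pieces, then $\kappa=0$ and
$c(f)=1$. Proposition~\ref{prop:sound} gives the lower bounds.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:und}]
An admissible $f$ has $f(e_1)\ge s(e_1)=0$. By \eqref{eq:adm}, $f(\Pi e_1)\ge0$
for every product $\Pi$. Thus $c(f)\ge[\mathrm{val}-\theta]_+$, and
Proposition~\ref{prop:sound} gives the same lower bound for $\Vcpt$.

For the upper bound, define
\begin{equation}\label{eq:fpfa}
h(\lambda)=\sup_\Pi\phi^\top\Pi\lambda,\qquad
f(\lambda)=\min\{0,\ \mathrm{val}-h(\lambda)\}.
\end{equation}
The vectors $\Pi^\top\phi$ lie in $[0,1]^d$, so $h$ is convex and $1$-Lipschitz,
and $h\le1$ on $\Lambda$. Moreover $h(P_k\lambda)\le h(\lambda)$. Hence $f$ is
concave and $1$-Lipschitz, and $f(P_k\lambda)\ge f(\lambda)$ everywhere. Since
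$f(e_1)=0$ and $f\ge-1$ on $\Lambda$, we have $f\ge s$ at the vertices of
$\Lambda$, and by concavity on all of $\Lambda$. So $f$ is regular. From
$h(\lambda)\ge\phi^\top\lambda$ we get $f+g\le\mathrm{val}-\theta$, and
Proposition~\ref{prop:complete} gives $\Vcvx\le[\mathrm{val}-\theta]_+$.

Now take $\theta=1/3$ and multiply $Q_2$ by $3$. The two cases of (F1) give
optimal cost $0$ and finite optimal cost at least $1$, respectively.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:strict}]
Start from the network with data \eqref{eq:pfa}, for an automaton as in (F2) and
$\theta=1/9$. It has $9+5+2=16$ states per agent. Write each equation in
$\mc O_i$ as two inequalities. Let $\epsilon_i$ denote the last coordinate of
$x_{i,2}$, and relax every inequality of agent $i$ by $2\epsilon_i$. Let every
$Q_i$ select the last coordinate.

In the design of Proposition~\ref{prop:complete}, agent $i$ can raise
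$\epsilon_i$ from $0$ to any $\delta>0$, leave its other states unchanged, and
translate $\mc X_i$ accordingly. Its successor cancels the shift, which enters
none of the successor's constraints. Among the original constraints of agent
$i$, only the equation for $\epsilon_i$ is affected, and it is violated by
$\delta$. Taking $f=0$ and $\delta=1$ for all agents shows that the new instance
is strictly feasible. By (F2), it remains to prove that
\[
\mathrm{val}\le\theta\ \Rightarrow\ \Vpoly\le1,\qquad\text{and}\qquad
\Vcpt\le1\ \Rightarrow\ \mathrm{val}\le\theta.
\]

\emph{First implication.} The function $f$ of \eqref{eq:fpfa} has $c(f)=0$. For
$\delta>0$, choose a minimum $f_\delta$ of finitely many affine functions with
$f\le f_\delta\le f+\delta$ on $\Lambda$. Use the policies of
Proposition~\ref{prop:complete} for $f$, but define $H$ with $f_\delta$. All
sets are then polytopes. Since $a'\le f(\lambda')+\delta$, constraints
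\eqref{eq:c1} and \eqref{eq:c3} are violated by at most $\delta$, and the others
hold. Setting $\epsilon_2=\delta$ makes the design feasible. Agent $1$ pays
$\max|\eta'|=1$, agent $2$ pays $\delta$, and the others pay nothing. Let
$\delta\to0$.

\emph{Second implication.} Take a feasible design of cost at most $1+\epsilon$,
with $\epsilon$ small. We use only beliefs whose first state is $0$, which
include all state responses. Against these beliefs each $\epsilon_i$ is a
constant. Agent $1$ chooses $u_{1,\tau}$ without knowing $\eta'\in[-1,1]$, so
its worst-case cost is at least $1+|\epsilon_1|$. It follows that
$|\epsilon_i|\le\epsilon$ for all $i$ and that $|z|\le\epsilon$. In particular,
all original constraints hold up to $2\epsilon$. Below, the constants in
$O(\epsilon)$ depend only on the instance.

For a state response $\bs x$ of agent $1$, let $\Gamma(\bs x)\in\mc X_\ell$ be
obtained by passing it through agents $2,\dots,\ell$. Each of these $\ell-1$
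agents adds one stage of delay and has no disturbance. So all trajectories
$\Gamma(\bs x)$ agree up to stage $\ell=\tau-1$. Against such beliefs, the
states of agent $1$ up to stage $\tau$ depend only on the parameter $\lambda$ of
its disturbance. The same then holds for the choice $a=\alpha(\lambda)$ of agent
$2$, and
\[
s(\lambda)-O(\epsilon)\le\alpha(\lambda)\le O(\epsilon).
\]
Applying $\Gamma$ to such a response gives a belief $\bs\zeta[\lambda]$ with
\[
\zeta[\lambda]_\tau=(\lambda,\alpha(\lambda),0,0)+O(\epsilon),\qquad
\zeta[\lambda]_{\tau+1}=O(\epsilon).
\]

Fix $\mu\in\Lambda$ and $k$, and let $\lambda=P_k\mu$. Give agent $1$ the
parameter $\lambda$, with belief $\bs\zeta[\mu]$ in scenario I and belief
$\bs\zeta[0]$ in scenario II. In each scenario, the vector
\[
x_{1,\tau+1}-\xi_{1,\tau}=\zeta_\tau+x_{1,\tau}+u_{1,\tau}=\zeta_\tau+O(\epsilon)
\]
does not depend on $\xi_{1,\tau}$ or $\xi_{1,\tau+1}$. Its value in I minus its
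value in II is $\Delta+e$, where $\Delta=(\mu,\alpha(\mu)-\alpha(0),0,0)$ and
$e=O(\epsilon)$. Choose
\[
\xi_{1,\tau}^{\rm I}=[-e]_+,\qquad\xi_{1,\tau}^{\rm II}=\Delta+[e]_+ .
\]
In scenario II take $r_k=|P_kw-\lambda|=O(\epsilon)$, and set all other entries
of $r$ in both scenarios to $5$. For small $\epsilon$ both disturbances lie in
$\Xi_1$. The two state responses agree exactly up to stage $\tau+1$, so agent
$2$ chooses the same $a$ and $v$ against them.

Up to $O(\epsilon)$, agent $2$ reads $(\lambda',a',w)=(\mu,\alpha(\mu),0)$ in I
and $(\lambda',r_k)=(0,0)$ in II. Constraints \eqref{eq:c1}--\eqref{eq:c3}
therefore give
\[
\alpha(P_k\mu)\ge\alpha(\mu)-O(\epsilon),\qquad\alpha(\mu)+g(\mu)\le O(\epsilon).
\]
Starting from $\alpha(e_1)\ge-O(\epsilon)$, we obtain
$g(\Pi e_1)\le(m+1)\,O(\epsilon)$ for each product $\Pi$ of $m$ matrices. If
$\Vcpt\le1$, we may let $\epsilon\to0$ with $\Pi$ fixed. Hence
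$\mathrm{val}\le\theta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:compact}]
\emph{Computability.} Call the agents without neighbors sources and the others
sinks. By assumption, every neighbor of a sink is a source. Apply
Lemma~\ref{lem:scen} to each $\Xi_i$, with coordinates in temporal order. The
scenarios of agent $i$ are the points of
$\widehat\Xi_i\times\prod_{j\in\mc N_i}\widehat\Xi_j$.

Consider the finite convex program that chooses an input trajectory for each
agent and each of its scenarios, with $u_{i,t}$ depending only on the first
$t-1$ stages of the scenario. States follow \eqref{eq:dyn} with beliefs equal to
the states of the sources. The program imposes $\mc O_i$ in every scenario and
minimizes the sum of the agents' largest costs. It is a rational linear or
second-order cone program, so its value is computable \cite{BPR}. Evaluating a
feasible design on the scenarios gives a feasible point of no larger cost.

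Conversely, take a feasible point. Define each agent's input, for general
disturbances, as its expected input at independent random scenarios
$\hat{\bs\xi}_j$ from Lemma~\ref{lem:scen}. As in the proof of
Theorem~\ref{thm:acyclic}, the inputs at stage $t$ depend only on disturbances
before stage $t$. The trajectories are convex combinations of scenario
trajectories, so the constraints hold and the costs do not increase.

Let each source announce the set of its state trajectories, which is compact by
Lemma~\ref{lem:scen}(iii). On this set $\bs x_j^t$ determines $\bs\xi_j^{t-1}$
by induction on $t$, because the policy of $j$ is fixed and each $E_{j,t}$ is
injective. The inputs of a sink $i$ are thus functions of
$(\bs\xi_i^{t-1},\bs\zeta_{\mc N_i}^t)$. Let each sink announce the convex hull
of its scenario trajectories. This is a feasible design, so $\Vcpt$ equals the
value of the program.

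\smallskip
\emph{Inapproximability.} Take the data \eqref{eq:pfa}. We may assume $P_1=I$,
since adding the identity matrix to an automaton does not change its value. On
the path $0\to1\to2$, define agents $1$ and $2$ as in Section~\ref{sec:gadget},
with $\tau=3$ and $T=6$. Agent $0$ is now a separate source, with dynamics
\eqref{eq:id} without the belief term and no cost. Its only nonzero disturbance
is $\xi_{0,1}=(\mu,0,0,0)$ with $\mu\in\Lambda$. Its constraints are
\[
x_{0,2}=y_{0,1},\qquad x_{0,3}=(\mu,a_0,0,0),\qquad s(\mu)\le a_0\le0,\qquad
x_{0,t}=0\ \ (t\ge4),
\]
where $\mu$ is read from $y_{0,1}$. Agent $2$ receives two more constraints:
\begin{equation}\label{eq:rev}
v\le a'+\one w,\qquad a\le v+\one\lambda'+r_1 .
\end{equation}

Given a feasible design, follow the proof of Proposition~\ref{prop:sound} with
$\mc X_0$ in place of $\mc X_\ell$. The responses of agent $0$ show that
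\eqref{eq:f} defines a function with $s\le f\le0$. Inequality \eqref{eq:step}
and the cost bound are obtained as before. Only the inequality $\alpha\le f$
needs a new argument. Use scenarios I and II with $k=1$, so that $\lambda=\mu$.
Then \eqref{eq:rev} gives $v\le f(\mu)$ in I and $\alpha(\mu)\le v$ in II. So
$f$ is admissible, and $\Vcpt\ge[\mathrm{val}-\theta]_+$.

Conversely, take $f$ from \eqref{eq:fpfa}. Let agent $0$ choose $a_0=f(\mu)$,
and let agent $2$ act as in Proposition~\ref{prop:complete}. Let agents $0,1,2$
in turn announce exactly their sets of state responses, which are compact by
continuity. Now $a'=f(\lambda')$. Constraints \eqref{eq:c1}--\eqref{eq:c3} hold
as before, and \eqref{eq:rev} holds because $f$ is $1$-Lipschitz and
$r_1\ge|w-\lambda|$. Hence $\Vcpt=[\mathrm{val}-\theta]_+$, and (F1) applies as
in the proof of Theorem~\ref{thm:und}.
\end{proof}

\end{document}
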